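# Model Projection: An Elementary Proof and an Application to Fair Machine Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The model projection theorem of Alghamdi, Asoodeh, Wang, Calmon, Wei, and Natesan Ramamurthy describes the conditional distribution nearest in f-divergence to a reference one under finitely many linear constraints. It exists, is unique, and is a tilt of the reference whose parameters solve a finite-dimensional convex program. We prove this theorem in about a page, by making three substitutions in one inequality that comes from the tangent lines of f. The proof needs no minimax or duality theorem, no compactness in a function space, and no derivative other than f′. It also works under weaker hypotheses. A short further argument removes strict feasibility, so that the theorem covers exact group fairness constraints.**

## I. Introduction

The information projection of a probability measure onto a convex set is the member of that set nearest to it in KL-divergence [1], or more generally in an f-divergence [2]. Under finitely many linear constraints, the projection is typically a tilt of the reference measure. Alghamdi et al. [3] extended this theory to conditional distributions, or *models*, in order to correct unfair classifiers. Their main result [3, Theorems 1 and 2] gives existence, uniqueness, and a tilting formula for the projected model. It underlies the FairProjection algorithm [4], and special cases of the formula appear in [5, 6].

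The only proof of the full statement that we know is in the extended version of [3]. It applies the implicit function theorem twice to show that a family of tilted models is precompact. It then solves the problem on a closed convex hull containing that family, invokes Sion's minimax theorem there, and finally removes both this restriction and a truncation of the simplex.

We show that none of these steps is needed. Summing tangent-line inequalities for $f$ shows that each tilted model minimizes the Lagrangian at its own parameter. Testing this inequality on a strictly feasible model produces an optimal parameter. Testing it on neighboring tilts shows that the corresponding model is feasible. Testing it on an arbitrary feasible model gives optimality and uniqueness. Apart from elementary convexity, we use only the intermediate value theorem, the extreme value theorem in Euclidean space, and bounded convergence.

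The ingredients are classical, and our contribution is to show that so few suffice. Recovering a primal solution from a finite-dimensional dual is the method of Borwein and Lewis [7] and of Csiszár and Matúš [8]. Those works rely on convex duality theorems and on differentiating the dual objective. They treat finitely many moment constraints, whereas a model must also be normalized at every input. For classifiers, the closest treatment is that of Chzhen, Hebiri, and Taturyan [9, 10], who obtain a feasible and optimal entropy-regularized model from a minimizer of a log-sum-exp dual. That is in effect the KL case, where the normalization is explicit.

Among the individual steps, the formula in our Lemma 1 is known [3, Lemma 4], [11, Proposition 9]. The bound on the parameter is the usual Slater estimate, also used in [3, Theorem 7]. The passage to the limit along neighboring tilts is Minty's device for monotone operators [12], and the final comparison is the Lagrangian sufficiency argument [13]. We prove each of these where it is used.

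Appendix A contains the entire proof of the main result. The other two appendices are independent supplements. Appendix B removes strict feasibility. Appendix C reproves the abstract statement [3, Theorem 4] without its precompactness hypothesis.

**Notation.** We write $[c]=\{1,\dots,c\}$. The probability simplex in $\mathbb R^c$ is $\mathbf\Delta_c$, and $\mathbf\Delta_c^+$ consists of its points with positive coordinates. Standard basis vectors are written $\mathbf e^{(i)}$. Vector inequalities are coordinatewise, and "a.s." refers to $P_X$.

## II. Model Projection Formulation

Let $X\sim P_X$, where $P_X$ is a Borel probability measure on a topological space $\mathcal X$. A *model* is a Borel map $\mathbf h:\mathcal X\to\mathbf\Delta_c$. Let $\mathcal C_+$ be the set of continuous models with $\inf_{j,x}\mathbf h_j(x)>0$.

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and put $f(0)\triangleq f(0^+)\in(-\infty,\infty]$. For $\mathbf r\in\mathbf\Delta_c$, $\mathbf p\in\mathbf\Delta_c^+$, and $\mathbf v\in\mathbb R^c$, the f-divergence and its conjugate are

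$$D_f(\mathbf r\|\mathbf p)\triangleq\sum_{j\in[c]}\mathbf p_j f\!\left(\frac{\mathbf r_j}{\mathbf p_j}\right),\qquad D_f^{\rm conj}(\mathbf v,\mathbf p)\triangleq\sup_{\mathbf r\in\mathbf\Delta_c}\left\{\mathbf v^T\mathbf r-D_f(\mathbf r\|\mathbf p)\right\}.\tag{1}$$

Given a reference model $\mathbf y\in\mathcal C_+$ and a bounded Borel map $\mathbf G:\mathcal X\to\mathbb R^{c\times k}$, set

$$A(\mathbf h)\triangleq\mathbb E\left[D_f(\mathbf h(X)\|\mathbf y(X))\right]\in[0,\infty],\qquad \mathbf B(\mathbf h)\triangleq\mathbb E\left[\mathbf G(X)^T\mathbf h(X)\right]\in\mathbb R^k.\tag{2}$$

The objective $A$ is finite on $\mathcal C_+$, because for $\mathbf h\in\mathcal C_+$ the ratios $\mathbf h_j/\mathbf y_j$ stay in a compact subset of $(0,\infty)$. We call $\mathbf h$ *feasible* if $\mathbf B(\mathbf h)\le\mathbf 0$.

**Definition 1** ([3]). A *model projection* of $\mathbf y$ is a solution of

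$$\min_{\mathbf h\in\mathcal C_+}A(\mathbf h)\quad\text{s.t.}\quad\mathbf B(\mathbf h)\le\mathbf 0.\tag{3}$$

## III. Model Projection Theory

We work under the following hypotheses, each implied by the item with the same label in [3].

**Assumption I:**

(a) The function $f$ is strictly convex and continuously differentiable on $(0,\infty)$, with $f(1)=0$ and $f'(0^+)=-\infty$.

(b) The map $\mathbf G$ is bounded and continuous.

(c) Some $\widetilde{\mathbf h}\in\mathcal C_+$ satisfies $\mathbf B(\widetilde{\mathbf h})<\mathbf 0$.

(d) The reference model $\mathbf y$ lies in $\mathcal C_+$.

By (a), $f'$ is an increasing homeomorphism from $(0,\infty)$ onto $(-\infty,M)$, where $M=\sup f'\le\infty$. Let $\phi$ be its inverse, and put $\mathbf v(x;\boldsymbol\lambda)\triangleq-\mathbf G(x)\boldsymbol\lambda$.

**Theorem 1.** *Under Assumption I, problem (3) has a solution $\mathbf h^{\rm opt}$. Every feasible model $\mathbf h$, continuous or not, satisfies $A(\mathbf h)\ge A(\mathbf h^{\rm opt})$, with equality only if $\mathbf h=\mathbf h^{\rm opt}$ a.s. In particular, any two solutions of (3) agree at every point of the support of $P_X$.*

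**Theorem 2.** *Under Assumption I, the problem*

$$\min_{\boldsymbol\lambda\ge\mathbf 0}\ \mathbb E\left[D_f^{\rm conj}(\mathbf v(X;\boldsymbol\lambda),\mathbf y(X))\right]\tag{4}$$

*is convex and has a solution, and its value is the negative of the value of (3). For any solution $\boldsymbol\lambda^*$, exactly one function $\gamma:\mathcal X\to\mathbb R$ satisfies*

$$\sum_{j\in[c]}\mathbf y_j(x)\,\phi\big(\gamma(x)+\mathbf v_j(x;\boldsymbol\lambda^*)\big)=1,\qquad x\in\mathcal X,\tag{5}$$

*and (3) is solved by*

$$\mathbf h^{\rm opt}_j(x)=\mathbf y_j(x)\,\phi\big(\gamma(x)+\mathbf v_j(x;\boldsymbol\lambda^*)\big),\qquad(j,x)\in[c]\times\mathcal X.\tag{6}$$

The obstacle identified in [3] is that $\mathcal C_+$ is not precompact, so a minimax theorem does not apply directly. Our proof does not meet this obstacle. The only optimizer that it obtains by compactness is $\boldsymbol\lambda^*\in\mathbb R^k$, after which (6) is compared directly with every competitor.

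*Remark 1.* In [3], $\mathcal X$ is $\mathbb R^m$ or finite, and $f$ has a continuous positive second derivative. When $\mathcal X=\mathbb R^m$, the maps $\mathbf G$ and $\mathbf y$ are also required to have bounded derivatives. We need none of these conditions.

*Remark 2.* Uniqueness is stated in [3] without mention of null sets. Theorem 1 gives it literally when $P_X$ has full support. Otherwise it must be read as in Theorem 1. Indeed, if $c\ge2$ and $\beta$ is a continuous bump supported in a $P_X$-null ball of $\mathbb R^m$, then $\mathbf h^{\rm opt}+\varepsilon\beta\,(\mathbf e^{(1)}-\mathbf e^{(2)})$ also solves (3) for small $\varepsilon$.

Strict feasibility serves only to show that (4) has a solution. It can be weakened to a condition that is plainly necessary.

**Theorem 3.** *Theorems 1 and 2 remain true if Assumption I-(c) is replaced by the existence of a feasible $\widetilde{\mathbf h}\in\mathcal C_+$.*

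## IV. Application to Fair Machine Learning

### A. Fairness Criteria

Let $Y\in[c]$ be a label and $S\in[d]$ a sensitive attribute, with $P_{S,Y}$ everywhere positive. Given $(X,S,Y)$, the prediction $\widehat Y$ is drawn from $\mathbf h(X)$. For a map $\tau:[c]\to[c]$ and a nonempty $C\subset[d]\times[c]$, put

$$\pi_{\tau,C}(\mathbf h)\triangleq\Pr\big(\widehat Y=\tau(Y)\mid(S,Y)\in C\big)=\frac{1}{P_{S,Y}(C)}\sum_{(s,j)\in C}\mathbb E\left[P_{S,Y|X}(s,j|X)\,\mathbf h_{\tau(j)}(X)\right].$$

Each criterion in [3, Table 1] is a finite list of conditions

$$|\pi_{\tau,C}(\mathbf h)-\pi_{\tau,C'}(\mathbf h)|\le\alpha\,\pi_{\tau,C'}(\mathbf h).\tag{7}$$

The map $\tau$ is constant for statistical parity and equalized odds, and is the identity for overall accuracy equality. Each condition (7) is a pair of linear inequalities of the kind in (3).

### B. Discrimination Correction

Exact fairness is the case $\alpha=0$. The two inequalities in each pair are then opposite, so no model is strictly feasible and the hypotheses of [3] fail. Theorem 3 covers this case.

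**Corollary 1.** *Suppose that Assumptions I-(a) and I-(d) hold and that $P_{S,Y|X}(s,j|x)$ is continuous in $x$. Then the conclusions of Theorems 1 and 2 hold for any finite list of conditions (7) with $\alpha\ge0$.*

Indeed, the resulting $\mathbf G$ is bounded and continuous, and the uniform model is feasible because it makes every $\pi_{\tau,C}$ equal to $1/c$.

## Appendix

### A. Proof of Theorems 1 and 2

We first treat a single input.

**Lemma 1.** *For each $(\mathbf v,\mathbf p)\in\mathbb R^c\times\mathbf\Delta_c^+$, there is exactly one $\gamma\in\mathbb R$ for which the numbers $\mathbf q_j\triangleq\mathbf p_j\phi(\gamma+\mathbf v_j)$ sum to $1$. The resulting map $\mathbf q:\mathbb R^c\times\mathbf\Delta_c^+\to\mathbf\Delta_c^+$ is continuous, and $\mathbf q(\mathbf v,\mathbf p)$ is the unique maximizer in (1).*

*Proof.* If $M<\infty$, set $\phi=\infty$ on $[M,\infty)$. Then $\phi:\mathbb R\to(0,\infty]$ is continuous and increases from $0$ to $\infty$, strictly where it is finite. The same holds for $\sigma(t)\triangleq\sum_j\mathbf p_j\phi(t+\mathbf v_j)$. So $\sigma(\gamma)=1$ has exactly one solution, and it satisfies $\gamma+\mathbf v_j<M$ for all $j$.

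For fixed reals $a<b$, the condition $a<\gamma<b$ is equivalent to $\sigma(a)<1<\sigma(b)$, which is an open condition on $(\mathbf v,\mathbf p)$. Hence $\gamma$ is continuous, and so is $\mathbf q$.

By strict convexity, $f(t)>f(s)+f'(s)(t-s)$ whenever $s>0$, $t\ge0$, and $t\ne s$. Since $f'(\mathbf q_j/\mathbf p_j)=\gamma+\mathbf v_j$, every $\mathbf r\in\mathbf\Delta_c$ other than $\mathbf q$ satisfies

$$D_f(\mathbf r\|\mathbf p)-D_f(\mathbf q\|\mathbf p)>\sum_{j\in[c]}(\gamma+\mathbf v_j)(\mathbf r_j-\mathbf q_j)=\mathbf v^T(\mathbf r-\mathbf q).\qquad\square$$

For $\boldsymbol\lambda\ge\mathbf 0$, define the tilted model

$$\mathbf h^{\boldsymbol\lambda}(x)\triangleq\mathbf q\big(\mathbf v(x;\boldsymbol\lambda),\mathbf y(x)\big).$$

By Assumptions I-(b) and I-(d), the argument of $\mathbf q$ is continuous in $x$ and stays in a compact subset of $\mathbb R^c\times\mathbf\Delta_c^+$. Since $\mathbf q$ is continuous and positive, $\mathbf h^{\boldsymbol\lambda}\in\mathcal C_+$. By bounded convergence, $\mathbf B(\mathbf h^{\boldsymbol\lambda})$ is continuous in $\boldsymbol\lambda$. Put

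$$L(\mathbf h,\boldsymbol\lambda)\triangleq A(\mathbf h)+\boldsymbol\lambda^T\mathbf B(\mathbf h)=\mathbb E\left[D_f(\mathbf h(X)\|\mathbf y(X))-\mathbf v(X;\boldsymbol\lambda)^T\mathbf h(X)\right]$$

and $g(\boldsymbol\lambda)\triangleq L(\mathbf h^{\boldsymbol\lambda},\boldsymbol\lambda)\in\mathbb R$. Apply Lemma 1 at each $x$ and take expectations. This shows that $-g$ is the objective of (4), and that every model $\mathbf h$ satisfies

$$g(\boldsymbol\lambda)\le L(\mathbf h,\boldsymbol\lambda),\quad\text{with equality if and only if }\mathbf h=\mathbf h^{\boldsymbol\lambda}\text{ a.s.}\tag{8}$$

We now make three substitutions in (8).

*1) The strictly feasible model.* By (8), $g=\min_{\mathbf h\in\mathcal C_+}L(\mathbf h,\cdot)$ is a minimum of affine functions, so it is concave and upper semicontinuous. With $\delta\triangleq-\max_i\mathbf B_i(\widetilde{\mathbf h})>0$, the choice $\mathbf h=\widetilde{\mathbf h}$ gives

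$$g(\boldsymbol\lambda)\le A(\widetilde{\mathbf h})-\delta\|\boldsymbol\lambda\|_1.\tag{9}$$

Hence $g$ attains its maximum on $\{\boldsymbol\lambda\ge\mathbf 0\}$. Thus (4) is convex and has a solution. Let $\boldsymbol\lambda^*$ be any solution, and write $\mathbf h^*\triangleq\mathbf h^{\boldsymbol\lambda^*}$. By Lemma 1, (5) determines $\gamma$ uniquely, and $\mathbf h^*$ is the model (6).

*2) A neighboring tilt.* For every $\boldsymbol\lambda\ge\mathbf 0$,

$$L(\mathbf h^{\boldsymbol\lambda},\boldsymbol\lambda)=g(\boldsymbol\lambda)\le g(\boldsymbol\lambda^*)\le L(\mathbf h^{\boldsymbol\lambda},\boldsymbol\lambda^*).$$

Cancelling $A(\mathbf h^{\boldsymbol\lambda})$ leaves

$$(\boldsymbol\lambda-\boldsymbol\lambda^*)^T\mathbf B(\mathbf h^{\boldsymbol\lambda})\le0.\tag{10}$$

For $0<t<1$, take first $\boldsymbol\lambda=\boldsymbol\lambda^*+t\mathbf e^{(i)}$ with $i\in[k]$, and then $\boldsymbol\lambda=(1-t)\boldsymbol\lambda^*$. Dividing by $t$ and letting $t\downarrow0$ gives, respectively,

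$$\mathbf B(\mathbf h^*)\le\mathbf 0\qquad\text{and}\qquad(\boldsymbol\lambda^*)^T\mathbf B(\mathbf h^*)\ge0.$$

So $\mathbf h^*$ is feasible and $(\boldsymbol\lambda^*)^T\mathbf B(\mathbf h^*)=0$. The latter says that $A(\mathbf h^*)=g(\boldsymbol\lambda^*)$.

*3) A competitor.* Every feasible model $\mathbf h$ satisfies

$$A(\mathbf h^*)=g(\boldsymbol\lambda^*)\le L(\mathbf h,\boldsymbol\lambda^*)\le A(\mathbf h),$$

and the first inequality is strict unless $\mathbf h=\mathbf h^*$ a.s. Hence $\mathbf h^*$ solves (3), with value $g(\boldsymbol\lambda^*)$, and is a.s. unique. Finally, two continuous models that agree a.s. differ on an open null set, which cannot meet the support of $P_X$. This proves Theorems 1 and 2. $\square$

### B. Proof of Theorem 3

Only the existence of a maximizer of $g$ needs a new argument. We use a recession argument of the kind in [14, Section 27].

By (8), $g^*\triangleq\sup_{\boldsymbol\lambda\ge\mathbf 0}g(\boldsymbol\lambda)\le A(\widetilde{\mathbf h})<\infty$. Choose $\boldsymbol\lambda^{(n)}$ of least $\ell_1$-norm in the nonempty closed set $\{\boldsymbol\lambda\ge\mathbf 0:g(\boldsymbol\lambda)\ge g^*-1/n\}$. By upper semicontinuity, any limit point of this sequence maximizes $g$. Suppose there is none. Then $\|\boldsymbol\lambda^{(n)}\|_1\to\infty$, and along a subsequence $\boldsymbol\lambda^{(n)}/\|\boldsymbol\lambda^{(n)}\|_1\to\mathbf u$, with $\mathbf u\ge\mathbf 0$ and $\|\mathbf u\|_1=1$.

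Dividing $g^*-1\le L(\mathbf h,\boldsymbol\lambda^{(n)})$ by $\|\boldsymbol\lambda^{(n)}\|_1$ and passing to the limit gives $\mathbf u^T\mathbf B(\mathbf h)\ge0$ for every $\mathbf h\in\mathcal C_+$. Apply this also to $(1+\varepsilon)\widetilde{\mathbf h}-\varepsilon\mathbf h$, which lies in $\mathcal C_+$ for small $\varepsilon>0$. We get

$$0\le\varepsilon\,\mathbf u^T\mathbf B(\mathbf h)\le(1+\varepsilon)\,\mathbf u^T\mathbf B(\widetilde{\mathbf h})\le0.$$

So $\mathbf u^T\mathbf B$ vanishes on $\mathcal C_+$, and therefore $g(\boldsymbol\lambda-\mathbf u)=g(\boldsymbol\lambda)$ whenever $\boldsymbol\lambda\ge\mathbf u$. Far along the subsequence we have $\boldsymbol\lambda^{(n)}\ge\mathbf u$. Then $\boldsymbol\lambda^{(n)}-\mathbf u$ has the same value of $g$ and a smaller norm, a contradiction. $\square$

### C. General Convex Integrands

In [3], the main result is deduced from an abstract theorem for convex constraints. Appendix A does not need that theorem, but the same substitutions prove it.

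Let $\mathcal Z\subset\mathbb R^c$ be convex and compact, and let $\mathcal H$ be the set of continuous maps $\mathcal X\to\mathcal Z$. Let $F,G_1,\dots,G_k:\mathcal X\times\mathcal Z\to\mathbb R$ be lower semicontinuous and convex in the second argument, with $F$ strictly convex in it. For each $J\in\{F,G_1,\dots,G_k\}$, assume that the functions $J(\cdot,\mathbf h(\cdot))$, $\mathbf h\in\mathcal H$, are integrable and have a common integrable lower bound.

In this subsection, put $A(\mathbf h)\triangleq\mathbb E[F(X,\mathbf h(X))]$ and $\mathbf B_i(\mathbf h)\triangleq\mathbb E[G_i(X,\mathbf h(X))]$. For $\boldsymbol\lambda\ge\mathbf 0$, let $\mathbf h^{\boldsymbol\lambda}(x)$ be the unique minimizer over $\mathbf p\in\mathcal Z$ of

$$\ell_x(\mathbf p,\boldsymbol\lambda)\triangleq F(x,\mathbf p)+\sum_{i\in[k]}\boldsymbol\lambda_iG_i(x,\mathbf p).$$

As before, $L(\mathbf h,\boldsymbol\lambda)=A(\mathbf h)+\boldsymbol\lambda^T\mathbf B(\mathbf h)$ and $g(\boldsymbol\lambda)=L(\mathbf h^{\boldsymbol\lambda},\boldsymbol\lambda)$.

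**Theorem 4.** *Let $\widetilde{\mathbf h}\in\mathcal H$ satisfy $\delta\triangleq-\max_i\mathbf B_i(\widetilde{\mathbf h})>0$. Fix a real $\theta\ge(A(\widetilde{\mathbf h})-\inf_{\mathcal H}A)/\delta$, and set $\Lambda\triangleq\{\boldsymbol\lambda\ge\mathbf 0:\|\boldsymbol\lambda\|_1\le\theta\}$. Suppose that $\mathbf h^{\boldsymbol\lambda}\in\mathcal H$ for all $\boldsymbol\lambda\in\Lambda$. Then $g$ attains its maximum on $\Lambda$. For any maximizer $\boldsymbol\lambda^*$, the map $\mathbf h^{\boldsymbol\lambda^*}$ is the a.s. unique minimizer of $A$ on $\{\mathbf h\in\mathcal H:\mathbf B(\mathbf h)\le\mathbf 0\}$.*

This contains [3, Theorem 4], which makes one admissible choice of $\theta$ and also assumes that $\{\mathbf h^{\boldsymbol\lambda}:\boldsymbol\lambda\in\Lambda\}$ is precompact.

*Proof.* We first check that $\mathbf h^{\boldsymbol\lambda}(x)$ is continuous in $\boldsymbol\lambda$. Each $G_i(x,\cdot)$ is bounded below on $\mathcal Z$, so $\ell_x$ is jointly lower semicontinuous on $\mathcal Z\times\Lambda$. If $\boldsymbol\lambda^{(n)}\to\boldsymbol\mu$ in $\Lambda$ and $\mathbf h^{\boldsymbol\lambda^{(n)}}(x)\to\mathbf p$, then

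$$\ell_x(\mathbf p,\boldsymbol\mu)\le\liminf_n\ell_x\big(\mathbf h^{\boldsymbol\lambda^{(n)}}(x),\boldsymbol\lambda^{(n)}\big)\le\lim_n\ell_x\big(\mathbf h^{\boldsymbol\mu}(x),\boldsymbol\lambda^{(n)}\big)=\ell_x\big(\mathbf h^{\boldsymbol\mu}(x),\boldsymbol\mu\big).$$

So $\mathbf p=\mathbf h^{\boldsymbol\mu}(x)$, and continuity follows from the compactness of $\mathcal Z$.

By the definition of $\mathbf h^{\boldsymbol\lambda}$, (8) and (9) hold for $\mathbf h\in\mathcal H$ and $\boldsymbol\lambda\in\Lambda$. Thus $g(\mathbf 0)=\inf_{\mathcal H}A$, and $g$ is upper semicontinuous and attains a maximum $g^*$ on $\Lambda$. It suffices to find a feasible $\overline{\mathbf h}\in\mathcal H$ with $A(\overline{\mathbf h})\le g^*$. For then every maximizer $\boldsymbol\lambda^*$ and every feasible $\mathbf h\in\mathcal H$ satisfy

$$A(\overline{\mathbf h})\le g(\boldsymbol\lambda^*)\le L(\mathbf h,\boldsymbol\lambda^*)\le A(\mathbf h).$$

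So $\overline{\mathbf h}$ is optimal, and by (8) every optimal map, including $\overline{\mathbf h}$, equals $\mathbf h^{\boldsymbol\lambda^*}$ a.s.

If $\theta=0$, take $\overline{\mathbf h}=\widetilde{\mathbf h}$. Otherwise, (9) gives $g(\boldsymbol\lambda)\le g(\mathbf 0)$ when $\|\boldsymbol\lambda\|_1=\theta$, so some maximizer $\boldsymbol\mu$ has $\|\boldsymbol\mu\|_1<\theta$. Inequality (10) holds on $\Lambda$ with $\boldsymbol\mu$ in place of $\boldsymbol\lambda^*$. For small $t>0$, it yields

$$\mathbf B_i\big(\mathbf h^{\boldsymbol\mu+t\mathbf e^{(i)}}\big)\le0\quad(i\in[k]),\qquad A\big(\mathbf h^{(1-t)\boldsymbol\mu}\big)\le g\big((1-t)\boldsymbol\mu\big)\le g^*.$$

Let $t\downarrow0$. Lower semicontinuity and Fatou's lemma give $\mathbf B(\mathbf h^{\boldsymbol\mu})\le\mathbf 0$ and $A(\mathbf h^{\boldsymbol\mu})\le g^*$, so we may take $\overline{\mathbf h}=\mathbf h^{\boldsymbol\mu}$. $\square$
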